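# THE DISTANCE FROM A MULTINOMIAL EXPERIMENT TO THE NEAREST NORMAL EXPERIMENT

Claude

*Autonomous unpublished manuscript*

> A multinomial experiment with $n$ trials and $m$ cells of comparable probability is shown to be asymptotically equivalent to some normal experiment if and only if $m=o(n^{2/3})$. Earlier approximations required $m=o(n^{1/2})$. The larger range is reached by explicit Markov kernels based on the two-thirds power of the counts. The lower bound applies to all normal experiments, of any dimension and with arbitrary mean and covariance functions. If the covariance may not depend on the parameter, the threshold is $n^{1/2}$. The same argument shows that density estimation on $[0,1]^d$ with Hölder smoothness at most $d/2$ is not asymptotically equivalent to any normal experiment.

*AMS subject classifications.* Primary 62B15; secondary 62G20, 62G07.

*Key words and phrases.* Deficiency distance, multinomial distribution, heteroscedastic normal experiments, Wiener chaos, density estimation.

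## 1. Introduction.

Let $\mathcal P=\{\mathbb P_\theta\}$ and $\mathcal Q=\{\mathbb Q_\theta\}$ be experiments with a common parameter set. The deficiency $\delta(\mathcal P,\mathcal Q)$ is the infimum over Markov kernels $K$ of $\sup_\theta\|\mathbb P_\theta K-\mathbb Q_\theta\|$, where the norm is total variation. Le Cam's distance is $\Delta(\mathcal P,\mathcal Q)=\max\{\delta(\mathcal P,\mathcal Q),\delta(\mathcal Q,\mathcal P)\}$. When it is small, a decision problem with bounded loss can be solved in whichever experiment is more convenient, and the convenient one is usually normal.

Carter (2002) studied the multinomial experiment

$$\mathcal P=\{\mathcal M(n,\theta):\theta\in\Theta_R\},$$

where $\Theta_R$ is the set of probability vectors in $\mathbb R^m$ with $\max_j\theta_j\le R\min_j\theta_j$. He bounded its distance to several normal experiments by $C_Rm\log m/\sqrt n$. From this he recovered, for smooth densities, the equivalence of density estimation and white noise due to Nussbaum (1996). Ouimet (2021) obtained the bound $C_Rm/\sqrt n$; see also Brown, Carter, Low and Zhang (2004). All of these approximations stop at $m=o(\sqrt n)$. This paper determines how many cells a multinomial can have before it ceases to be approximable by any normal experiment.

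The known lower bounds do not answer this question. Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) compare density estimation with one specified white noise model. Vuursteen (2024) compares a sparse multinomial with one specified normal model. Approximation by an unspecified Gaussian family was considered by Le Cam (1985). The closest predecessor that I know is Mammen (1987), who found the optimal local homoscedastic approximation to a one-dimensional exponential family.

Call $\mathcal Q$ a *normal experiment* if each $\mathbb Q_\theta$ is the law of a Gaussian vector or Gaussian process on a common coordinate space. The dimension is unrestricted, and the mean and covariance may be arbitrary functions of $\theta$. Put

$$\Delta_{\rm nor}(\mathcal P)=\inf\{\Delta(\mathcal P,\mathcal Q):\mathcal Q\text{ is a normal experiment}\}.$$

**THEOREM 1.** *Let $\mathcal Q$ be the experiment that observes $m$ independent variables*

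$$Y_j\sim\mathcal N\Big((n\theta_j)^{2/3}-\tfrac19(n\theta_j)^{-1/3},\ \tfrac49(n\theta_j)^{1/3}\Big),\qquad\theta\in\Theta_R. \tag{1.1}$$

*For an absolute constant $C$,*

$$\Delta(\mathcal P,\mathcal Q)\le C\Big(\frac{Rm^{3/2}}n+\sqrt{\frac mn}\Big).$$

**THEOREM 2.** *Let $R>1$, $\beta>1$ and $m_*=\min(m,n^{2/3})$. There are $c=c(R,\beta)>0$ and an absolute constant $C$ such that*

$$\Delta_{\rm nor}(\mathcal P)\ge c\Big(\frac{m_*^{3/2}}n\Big)^\beta-C\sqrt{\frac{m_*}n}.$$

For fixed $R>1$ and $n\to\infty$, the two theorems give

$$\Delta_{\rm nor}(\mathcal P)\to0\quad\text{if and only if}\quad m=o(n^{2/3}). \tag{1.2}$$

Whenever some normal experiment is asymptotically equivalent to the multinomial, (1.1) is too. If $m\asymp n^a$ with $1/2<a\le2/3$, the theorems also give the rate $\Delta_{\rm nor}(\mathcal P)=n^{3a/2-1+o(1)}$. For $m\le\sqrt n$, Theorem 1 improves the earlier bound by a factor $\sqrt m$, but I do not determine the optimal rate in that range.

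Theorem 1 is proved in Section 2. Most of the work goes into Theorem 2, because the competing experiment need not have independent coordinates or depend continuously on the parameter. Sections 3–5 prove a lower bound for general product experiments, and Section 6 applies it to the multinomial. Section 7 shows that a parameter-dependent covariance is necessary for passing $m=\sqrt n$. Section 8 extends the nonequivalence theorem of Brown and Zhang to all normal experiments.

### 1.1. Notation and standard facts.

Integrals are written $\mu g=\int g\,d\mu$, and $|\cdot|$ is Euclidean length. The Hellinger distance $H$ bounds the total variation, and $H^2$ is subadditive over products.

Two moment inequalities will be used repeatedly, for $r\ge2$. A polynomial $T$ of degree at most $l$ in a normal vector satisfies

$$\|T\|_r\le(r-1)^{l/2}\|T\|_2 \tag{1.3}$$

[hypercontractivity; Janson (1997), Chapter 5]. By Minkowski's inequality, (1.3) also holds for the length of a vector of such polynomials. Independent centered variables satisfy the Marcinkiewicz–Zygmund inequality

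$$\Big\|\sum\xi_j\Big\|_r\le C_r\Big(\sum\|\xi_j\|_r^2\Big)^{1/2}. \tag{1.4}$$

## 2. A normal experiment with the right skewness.

A Poisson($\lambda$) count differs from a normal variable at order $\lambda^{-1/2}$ because it is skewed and because it is discrete. The two-thirds power is the classical remedy for the skewness [Anscombe (1953); McCullagh and Nelder (1989)]. Carter treats the discreteness by adding a uniform variable, which leaves an error of order $\lambda^{-1/2}$. Adding two uniform variables reduces it to order $\lambda^{-1}$.

**LEMMA 1.** *Let $X\sim\mathrm{Poisson}(\lambda)$ and $Y\sim\mathcal N(\lambda^{2/3}-\frac19\lambda^{-1/3},\frac49\lambda^{1/3})$. Let $T(x)=\operatorname{sign}(x)|x|^{2/3}$, and let $U,U'$ be uniform on $[-1/2,1/2]$, independent of each other and of $X$. Then the law of $T(X+U+U')$ is within Hellinger distance $C/\lambda$ of that of $Y$. The law of the nonnegative integer nearest to $T^{-1}(Y)$ is within Hellinger distance $C/\lambda$ of that of $X$.*

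The proof is in Appendix A. The passage to independent Poisson counts uses a known device, that of hiding artificial observations among real ones [compare Low and Zhou (2007) and Axelrod, Garg, Sharan and Valiant (2020)].

**LEMMA 2.** *Let $\mathcal P_n$ observe $n$ independent draws from a positive density $f\in\mathcal F$, and let $\mathcal P_n^*$ observe a Poisson($n$) number of draws. Suppose that a probability density $\hat f$ computed from $\lceil n/4\rceil$ draws satisfies $\mathbb E_f\int(\hat f-f)^2/f\le b^2$ for all $f\in\mathcal F$. Then $\Delta(\mathcal P_n,\mathcal P_n^*)\le b+4/n$.*

PROOF. Given $l\ge n/2$ draws, compute $\hat f$ from the first $\lceil l/2\rceil$. Insert a draw from $\hat f$ at a uniformly chosen position among the others. Conditionally on the first group, the enlarged second group has likelihood ratio equal to the average of $\hat f(x_j)/f(x_j)$, relative to a true sample.

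The $\chi^2$ divergence from a true sample of size $l+1$ is therefore at most $b^2/(\lfloor l/2\rfloor+1)\le4b^2/n$, and the total variation is at most $b/\sqrt n$. Iterating, or discarding observations, gives $\Delta(\mathcal P_l,\mathcal P_n)\le|l-n|b/\sqrt n$. Average over $l\sim\mathrm{Poisson}(n)$, for which $\mathbb E|l-n|\le\sqrt n$ and $\mathbb P\{l<n/2\}\le4/n$. □

PROOF OF THEOREM 1. The counts are sufficient for the sample, and the empirical frequencies satisfy Lemma 2 with $b^2=4m/n$. Hence $\mathcal P$ is within $6\sqrt{m/n}$ of the experiment with independent Poisson($n\theta_j$) counts. Apply the kernels of Lemma 1 to each coordinate. In either direction the error is at most $C[\sum_j(n\theta_j)^{-2}]^{1/2}\le CRm^{3/2}/n$. □

## 3. The structure of normal scores.

A *quadratic* will mean a polynomial of degree at most two in a normal vector. The scores of a smooth normal experiment are quadratics. The cumulants of a quadratic satisfy $\kappa_2\kappa_4\ge\frac43\kappa_3^2$, whereas those of a Poisson variable satisfy $\kappa_2\kappa_4=\kappa_3^2$. Thus a normal experiment that matches the Poisson skewness must miss the kurtosis.

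The proof uses a version of this obstruction in terms of sines and cosines. For a centered variable $\xi$ with $v=\mathbb E\xi^2/2$, define

$$D(\xi)=e^{-v}+\frac78\frac{(\mathbb E\sin\xi)^2}v-\mathbb E\cos\xi,\qquad D(0)=0.$$

Every centered quadratic can be written $S=\sum_l[b_lZ_l+a_l(Z_l^2-1)/2]$ with independent standard normal $Z_l$. Its departure from normality is measured by

$$\gamma^2(S)=\sum_l\frac{a_l^2(b_l^2+a_l^2/2)}{1+a_l^2}.$$

**LEMMA 3.** *If $S$ is a centered quadratic with $v=\mathbb ES^2/2\le1/24$, then $D(S)\le-\gamma^2(S)/64$.*

PROOF. Gaussian integration gives $\mathbb Ee^{\mathrm iS}=e^{-x-\mathrm iy}$, where

$$x+\mathrm iy=\sum_l\Big[\frac{b_l^2}2\,\frac1{1-\mathrm ia_l}+\frac{a_l^2}2\int_0^1\frac{w\,dw}{1-\mathrm iwa_l}\Big].$$

This is a mixture, of total weight $v$, of points in the disc $\{z:|z|^2\le\operatorname{Re}z\}$. Hence $x^2+y^2\le vx$, which gives $0\le x\le v$ and $y^2\le v(v-x)$. Taking real parts also shows that $v-x\ge\gamma^2(S)/4$. Now

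$$\mathbb E\cos S\ge e^{-x}-y^2/2\ge e^{-v}+(1-3v/2)(v-x),\qquad(\mathbb E\sin S)^2\le v(v-x).$$

It follows that $-D(S)\ge(v-x)/16$. □

A sum of functions of orthogonal quadratics need not concentrate, as the example $\sum_j(Z_0Z_j)^2$ shows. The next lemma says that most of the excess fluctuation is itself a quadratic. It is proved in Appendix B.

**LEMMA 4.** *Let $r\ge2$, and let $S_1,\dots,S_k$ be centered quadratics with $\|\sum z_jS_j\|_2\le b|z|$ for all $z\in\mathbb R^k$. Let $|w_j|\le1$. There is a quadratic $T$ with*

$$\Big\|\sum w_jS_j^2-T\Big\|_r\le C_rb^2\sqrt k.$$

*If $b\le1/(6r)$, there is a complex quadratic $T'$ with*

$$\Big\|\sum w_je^{\mathrm iS_j}-T'\Big\|_r\le C_r\Big(\sqrt k+\sum|w_j|\gamma^2(S_j)\Big).$$

*If the $S_j$ are linear, then $T$ and $T'$ can be taken affine.*

Now let $\mathcal E=\{P_u:|u|\le h\}$, $0<h\le1$, be an experiment on a Polish space with positive densities $p_u$. Assume that $\ell_u(x)=\log p_u(x)$ has three continuous derivatives in $u$, each bounded in absolute value by a function $U(x)\ge1$. Assume also that, for an integer $r\ge4$,

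$$P_uU^{2r}\le B,\qquad P_u\dot\ell_u^2\ge1/B\qquad(|u|\le h). \tag{3.1}$$

Let $\mathcal E^k=\{P_{u_1}\times\dots\times P_{u_k}:u\in[-h,h]^k\}$, and put $\tau=1/(24r\sqrt B)$.

**THEOREM 3.** *Suppose that $D(\tau\dot\ell_u)\ge d_0>0$ under $P_u$ for all $|u|\le h$. Then*

$$\Delta_{\rm nor}(\mathcal E^k)\ge c\min\{1,hd_0\sqrt k\}^{r/(r-3)},$$

*where $c>0$ depends only on $r$ and $B$.*

The factor $\sqrt k$ says that the errors in the $k$ coordinates accumulate, even if the normal experiment mixes the coordinates together.

## 4. Fitting a smooth normal experiment.

In this section and the next, constants $C$ depend only on $r$ and $B$. Suppose that $\Delta(\mathcal E^k,\mathcal Q)<\varepsilon$ for a normal experiment $\mathcal Q$. It is enough to show that

$$hd_0\sqrt k\le C\varepsilon^{1-3/r} \tag{4.1}$$

whenever $\varepsilon$ is smaller than a constant depending on $r$ and $B$. Put

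$$M=\varepsilon^{-1/r},\qquad\eta=\varepsilon^{1-2/r}.$$

The experiment $\mathcal Q$ need not have scores. The image of $\mathcal E^k$ under a kernel is always smooth, however, and the plan is to fit normal distributions to that image.

### 4.1. Preliminary reductions.

We have $\|\mathbb Q_u-\mathbb Q_{u'}\|\le\|\mathbb P_u-\mathbb P_{u'}\|+2\varepsilon$, and $\mathbb P_u$ is continuous in total variation on the cube. Two Gaussian laws are either equivalent or singular [the Feldman–Hájek theorem; Bogachev (1998), Section 2.7]. Since the cube is connected, all the $\mathbb Q_u$ are equivalent.

By compactness, changing each $\mathbb Q_u$ by at most $3\varepsilon$ leaves only finitely many distinct laws. By martingale convergence of their likelihood ratios, keeping a large finite set of coordinates then costs at most $\varepsilon$ in $\Delta$. The resulting marginals share an affine support, which we identify with $\mathbb R^J$. If $J=0$, append an independent standard normal coordinate.

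We thus have nondegenerate normal laws $\mathbb Q_u$ on $\mathbb R^J$, with densities $q_u$, and kernels $K,L$ such that

$$\|\mathbb P_uK-\mathbb Q_u\|\le6\varepsilon,\qquad\|\mathbb Q_uL-\mathbb P_u\|\le6\varepsilon. \tag{4.2}$$

The constant in (4.2) allows for adding a very small normal noise to the output of $K$. So we may assume that $K$ has a bounded positive density $K(x,y)$. No estimate below depends on $J$.

To avoid boundary terms, write $u_j=h\sin(t_j/h)$, with $t$ in the torus $(\mathbb R/2\pi h\mathbb Z)^k$. From now on $\partial_j$, $\nabla$ and $\operatorname{div}$ refer to $t$. The score vector $s$ of $\mathbb P_t$ has independent coordinates

$$s_j=\cos(t_j/h)\dot\ell_{u_j}(x_j),\qquad|\partial_j^ls_j|\le CU_jh^{-l}\quad(l=0,1,2),$$

where $U_j=U(x_j)$.

### 4.2. A test function and a cutoff.

Let $v_u=P_u(\tau\dot\ell_u)^2/2$ and $\alpha_u=P_u\sin(\tau\dot\ell_u)/v_u$. Define

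$$F_u(z)=\cos z-e^{-v_u}\big(1+v_u-z^2/2\big)-\tfrac78\big(2\alpha_u\sin z-\alpha_u^2z^2/2\big).$$

The convex functions $e^{-v}$ and $y^2/v$ lie above their tangents. Therefore, for every centered $\xi$ with finite variance,

$$\mathbb EF_u(\xi)\ge-D(\xi),\qquad\text{while}\qquad P_uF_u(\tau\dot\ell_u)=-D(\tau\dot\ell_u)\le-d_0. \tag{4.3}$$

Fix a smooth, nonzero, $2\pi$-periodic function $\psi$ with values in $[0,1]$ that vanishes where $\cos<1/2$. With $\psi_j=\psi(t_j/h)$ and $z\in\mathbb R^k$, set

$$F(z)=\sum_j\psi_jF_{u_j}\Big(\frac{\tau z_j}{\cos(t_j/h)}\Big),\qquad G(z)=A_0|z|^2-F(z).$$

By (3.1), the coefficients of $F_u$ and their first two derivatives in $u$ are bounded by $C$. We can therefore choose $A_0\le C$ so that $G$ is convex for every $t$.

Let $\phi=\phi(t,x)$ be the gradient of $G$ in $z$, evaluated at $z=s$, and let

$$W=G(s)-\phi\cdot s-\operatorname{div}\phi.$$

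Then

$$\mathbb P_tW=\mathbb P_tG(s)-\operatorname{div}\mathbb P_t\phi. \tag{4.4}$$

Moreover $W=\sum_jW_j(t_j,x_j)$, and the chain rule gives

$$|\phi_j|\le CU_j,\qquad|W_j|\le CU_j^2/h,\qquad|\partial_jW_j|\le CU_j^2/h^2,\qquad|\partial_j\mathbb P_tW|\le C/h^2.$$

In particular $\|W-\mathbb P_tW\|_r\le C\sqrt k/h$ by (1.4).

Let $A=\{x:\sum U_j^4\le M^2k\}$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$, and put

$$\chi(t,x)=1_A(x)\,\chi_0\Big(\frac{h(W-\mathbb P_tW)}{M\sqrt k}\Big),\qquad\Omega_t=A^c\cup\{|W-\mathbb P_tW|>M\sqrt k/h\}.$$

Then $\chi=1$ outside $\Omega_t$. Markov's inequality and the preceding bounds give

$$\mathbb P_t\Omega_t\le C\varepsilon,\qquad|\nabla\chi|\le\frac Ch1_{A\cap\Omega_t},\qquad|\phi|\le C\sqrt{Mk}\ \text{ on }A. \tag{4.5}$$

### 4.3. The fit.

The fit is a minimum Hellinger distance functional, as in Beran (1977), with the total mass left free. Let $\mathcal V$ be the space of polynomials of degree at most two on $\mathbb R^J$. The following lemma is proved in Appendix C.

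**LEMMA 5.** *Let $q$ be a normal density, and let $a\ge0$ satisfy $\int|a^2-q|\le\varepsilon$, with $\varepsilon$ below an absolute constant. Then $\|e^{f/2}-a\|_2$ has a unique minimizer over $f\in\log q+\mathcal V$. It satisfies*

$$\int|e^f-q|\le C_r\varepsilon^{1-1/r},\qquad\int Tae^{f/2}=\int Te^f\quad(T\in\mathcal V).$$

*The minimizer is a continuously differentiable function of $a$ on an $L^2$ neighborhood. The same statements hold when $\mathcal V$ is the space of affine functions.*

Let $\rho_t$ be the density of $\mathbb P_tK$, and let

$$\mu(dy,dx)=\rho_t(y)\,dy\,L_y(dx).$$

This is the joint law of the output $y$ of $K$ and the reconstruction $x$ made from it by $L$. Its $x$-marginal is within $12\varepsilon$ of $\mathbb P_t$, so $\mu\Omega_t\le C\varepsilon$. Consequently the function

$$a_t(y)=\sqrt{\rho_t(y)}\int\chi(t,x)L_y(dx)$$

satisfies $\int|a_t^2-q_t|\le C\varepsilon$. Let $f_t$ be the corresponding minimizer. The set $\log q_t+\mathcal V$ does not depend on $t$, so $f_t$ depends on $t$ only through $a_t$.

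To justify differentiation, note that $p^*=\sup_up_u\le p_0+\int_{-h}^hUp_u\,du$, so $\int U^{2r-1}p^*<\infty$. Also $4|\nabla\sqrt{\rho_t}(y)|^2\le\int K(x,y)|s|^2\,\mathbb P_t(dx)$. Thus $\sqrt{\rho_t}$ and its gradient have square-integrable envelopes. The functions $\chi$ and $\chi\phi$ are bounded, with bounded continuous derivatives in $t$. By dominated convergence, $t\mapsto a_t$ is $C^1$ into $L^2$. Hence $f_t$ is $C^1$, and so are the integrals differentiated below.

Define three more measures, again suppressing $t$:

$$\nu=e^{f_t(y)}dy\,L_y(dx),\qquad\omega^0=\sqrt{\rho_t(y)e^{f_t(y)}}\,dy\,L_y(dx),\qquad\omega=\chi\omega^0.$$

The $y$-marginal of $\nu$ is a multiple of a normal law. The essential property of the fit is the exact identity

$$\omega T=\nu T\qquad(T\in\mathcal V). \tag{4.6}$$

In particular $\omega$ and $\nu$ have the same mass $\lambda=\lambda(t)=1+O(\eta)$.

For other functions $g(y,x)$, and with $\pi$ equal to either $\mu$ or $\nu$, we have

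$$|\omega^0g-\pi g|+|\omega g-\pi g|+\omega^0(|g|1_{\Omega_t})\le C\eta\|g\|_{L^r(\pi)}. \tag{4.7}$$

To see this, observe that $\int|\rho_t-e^{f_t}|$ and $\pi\Omega_t$ are both at most $C\varepsilon^{1-1/r}$. Then apply Hölder's inequality together with

$$|z-1|^{r/(r-1)}\le|z^2-1|\qquad(z\ge0). \tag{4.8}$$

## 5. Proof of Theorem 3.

Fix $t$ and write $\mathbb P=\mathbb P_t$. Let $\bar s=\nabla\log\rho_t$. This is the conditional expectation of the score of the original observation, given the output $y$ of $K$.

For a unit vector $z$, the variable $z\cdot\bar s$ has $\mu$-mean zero and variance at most $B$. By (1.4), its $L^r(\mu)$ norm is at most $C$. Thus (4.7) gives

$$|\omega\bar s|\le C\eta. \tag{5.1}$$

By Jensen's inequality, $G(\bar s)$ is at most the conditional expectation of $G(s)$. That conditional expectation has $\mu$-mean $\mathbb PG(s)$, and by (1.4) it is within $C\sqrt k$ of its mean in $L^r(\mu)$. The same reasoning applies to the convex function $|z|^2$. So (4.7) also gives

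$$\omega G(\bar s)\le\lambda\mathbb PG(s)+C\eta\sqrt k,\qquad\omega|\bar s|^2\le\lambda\mathbb P|s|^2+C\eta\sqrt k. \tag{5.2}$$

### 5.1. The scores of the fit.

On $\mathcal V$ define the bilinear form $\mathcal H(T,T')=2\nu(TT')-\omega(TT')$. By (1.3) and (4.7),

$$\mathcal H(T,T)=(1+O(\eta))\,\nu T^2.$$

Differentiating (4.6) yields

$$\mathcal H(T,\partial_jf_t)=\omega(T\bar s_j)+2\omega^0(T\partial_j\chi)\qquad(T\in\mathcal V). \tag{5.3}$$

Write $\nabla f_t=S+E$, where $S_j$ is the unique $\nu$-centered element of $\mathcal V$ such that

$$\mathcal H(T,S_j)=\omega(T\bar s_j)\qquad\text{for all $\nu$-centered }T\in\mathcal V. \tag{5.4}$$

The Cauchy–Schwarz inequality gives $\omega|gg'|\le(\nu g^2)^{1/2}(\mu g'^2)^{1/2}$. Taking $T=z\cdot S$ in (5.4), we obtain, for small $\varepsilon$,

$$\|z\cdot S\|_{L^2(\nu/\lambda)}\le2\sqrt B\,|z|. \tag{5.5}$$

By (4.6), $\mathcal H(1,S_j)=0$. Subtracting (5.4) from (5.3) therefore gives

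$$\mathcal H(T,E_j)=\lambda^{-1}(\nu T)(\omega\bar s_j)+2\omega^0(T\partial_j\chi)\qquad(T\in\mathcal V).$$

Take $T=E_j$ and sum over $j$. By (5.1), (4.5), (4.7) and (1.3), the right side is at most $C(\eta/h)(\nu|E|^2)^{1/2}$. Hence

$$(\nu|E|^2)^{1/2}\le C\eta/h,\qquad|\nabla\lambda|=|\nu E|\le C\eta/h. \tag{5.6}$$

### 5.2. The loss caused by normality.

By (4.6), the quadratics in Lemma 4 have the same integral under $\omega$ and $\nu$. That lemma, with (5.5) and (4.7), therefore gives $\big|\omega|S|^2-\nu|S|^2\big|\le C\eta\sqrt k$. On the other hand, (5.4) gives

$$2\nu|S|^2-\omega|S|^2=\omega(S\cdot\bar s)\le\tfrac12\omega|S|^2+\tfrac12\omega|\bar s|^2.$$

Combining these with (5.2),

$$\omega|S|^2\le\lambda\mathbb P|s|^2+C\eta\sqrt k. \tag{5.7}$$

Let $S_j'=\tau S_j/\cos(t_j/h)$ when $\psi_j>0$, and let $S_j'=0$ otherwise. By (5.5) and the choice of $\tau$, these quadratics satisfy the hypothesis of Lemma 4 with $b=1/(6r)$. Each also satisfies the hypothesis of Lemma 3.

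Put $\Gamma=\sum_j\psi_j\gamma^2(S_j')$. Lemma 3 and (4.3) give $\nu F(S)\ge\lambda\Gamma/64$. Lemma 4, (4.6) and (4.7) give $|\omega F(S)-\nu F(S)|\le C\eta(\sqrt k+\Gamma)$. For small $\varepsilon$ the term $C\eta\Gamma$ is absorbed, and

$$\omega F(S)\ge-C\eta\sqrt k. \tag{5.8}$$

By (4.3), $\mathbb PF(s)\le-d_0\sum\psi_j$. Together with (5.7) and (5.8), this shows that

$$\omega G(S)\le\lambda\mathbb PG(s)-\lambda d_0\sum\psi_j+C\eta\sqrt k.$$

Let $\sigma=(S+\bar s)/2$. Convexity of $G$, (5.2) and $\lambda\ge1/2$ now give

$$\omega G(\sigma)\le\lambda\mathbb PG(s)-\frac{d_0}4\sum_j\psi_j+C\eta\sqrt k. \tag{5.9}$$

### 5.3. Integration by parts.

Up to small terms, $\sigma$ is the score of $\omega$. Since $L$ reconstructs the original experiment, the loss in (5.9) cannot be large on average over $t$. This follows from an integration by parts like the one behind the van Trees inequality [Gill and Levit (1995)].

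Consider the $C^1$ vector field

$$V(t)=\omega\phi-\lambda\mathbb P\phi.$$

Inside integrals with respect to $\omega$ or $\omega^0$, the functions $\phi$, $s$ and $W$ are evaluated at the reconstruction $x$. Differentiation gives

$$\operatorname{div}V=\omega(\operatorname{div}\phi+\phi\cdot\sigma)-\lambda\operatorname{div}\mathbb P\phi+\tfrac12\omega(\phi\cdot E)+\omega^0(\phi\cdot\nabla\chi)-\nabla\lambda\cdot\mathbb P\phi.$$

By (4.5), (4.7) and (5.6), each of the last three terms is at most $CM\eta\sqrt k/h$ in absolute value. Convexity gives $\phi\cdot(\sigma-s)\le G(\sigma)-G(s)$, that is,

$$\operatorname{div}\phi+\phi\cdot\sigma\le G(\sigma)-W.$$

It remains to evaluate $\omega W$. The function $g=\chi(W-\mathbb PW)$ is bounded by $2M\sqrt k/h$. By (4.7) and (4.2), $|\omega^0g-\mathbb Pg|\le CM\eta\sqrt k/h$. By Hölder's inequality,

$$|\mathbb Pg|=|\mathbb P[(1-\chi)(W-\mathbb PW)]|\le C\eta\sqrt k/h.$$

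Since $\omega^0g=\omega W-\lambda\mathbb PW$, we have $|\omega W-\lambda\mathbb PW|\le CM\eta\sqrt k/h$. Using (4.4) and then (5.9), we conclude that for every $t$,

$$\operatorname{div}V\le\omega G(\sigma)-\lambda\mathbb PG(s)+\frac{CM\eta\sqrt k}h\le-\frac{d_0}4\sum_j\psi(t_j/h)+\frac{C\varepsilon^{1-3/r}\sqrt k}h.$$

The average of $\operatorname{div}V$ over the torus is zero. The average of $\sum_j\psi(t_j/h)$ is a fixed positive multiple of $k$. This proves (4.1) and the theorem. □

## 6. Proof of Theorem 2.

The multinomial contains a subexperiment that is close to a product. It is convenient to describe it in terms of densities.

Let $g$ be a function on $[0,1]^d$ such that

$$|g|\le1,\qquad\int g=0,\qquad\int g^3>0,\qquad\int g^2\int g^4<1.1\Big(\int g^3\Big)^2. \tag{6.1}$$

Take $k$ disjoint subcubes of $[0,1]^d$, each of volume $N/n$. Let $g_j$ be the copy of $g$ on the $j$th subcube, obtained by rescaling its argument, and let $g_j=0$ elsewhere. For $0<h\le1$, let $\mathcal B$ be the experiment that observes $n$ independent draws from

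$$f_u=1+N^{-1/2}\sum_{j=1}^ku_jg_j,\qquad u\in[-h,h]^k. \tag{6.2}$$

**LEMMA 6.** *For each $\beta>1$ there are $c>0$ and $N_0\ge4$, depending only on $g$ and $\beta$, such that for $N\ge N_0$,*

$$\Delta_{\rm nor}(\mathcal B)\ge c\min\{1,h\sqrt k/N\}^\beta-h/\sqrt N-4/n.$$

PROOF. Lemma 2 with $\hat f\equiv1$ requires $\int(f_u-1)^2/f_u\le b^2$. To bound this integral, write $z=u_jg/\sqrt N$ on the $j$th subcube. Then $|z|\le h/\sqrt N\le1/2$ and $\int z=0$, so

$$\int\frac{z^2}{1+z}\le\frac{h^2}N\,\frac{\int g^2}{1-N^{-1/2}}.$$

Condition (6.1) forces $\int g^2<1$, since otherwise $g^3=g$ almost everywhere. Hence $b=h/\sqrt N$ is admissible for large $N_0$, and Poissonization costs at most $h/\sqrt N+4/n$.

The Poissonized experiment is equivalent to $\mathcal E^k$, where $P_u$ is the law of a Poisson process on $[0,1]^d$ with intensity $N+\sqrt Nug$. If its points are $x_1,\dots,x_T$, then

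$$\ell_u=\sum_{l\le T}\log\big(1+ug(x_l)/\sqrt N\big).$$

The first three derivatives are bounded by $U=1+|\dot\ell_0|+8T/N$. Every moment of $U$ is bounded uniformly in $N\ge4$ and $|u|\le1$. Choose $r\ge4$ with $r/(r-3)\le\beta$. Since $P_u\dot\ell_u^2\ge\frac23\int g^2$, condition (3.1) holds with $B=B(r,g)$.

Put $I_l=\int g^l(1+ug/\sqrt N)^{1-l}=\int g^l+O(N^{-1/2})$, and $v=\tau^2I_2/2\le1/24$. The exponential formula for Poisson processes gives, uniformly in $u$,

$$\log P_ue^{\mathrm i\tau\dot\ell_u}=-v-\frac{\mathrm i\tau^3I_3}{6\sqrt N}+\frac{\tau^4I_4}{24N}+O(N^{-3/2}). \tag{6.3}$$

Bounding the real part of this characteristic function by its modulus, we get

$$D(\tau\dot\ell_u)\ge\frac{\tau^4e^{-v}}{24NI_2}\Big(\frac76e^{-v}I_3^2-I_2I_4\Big)-O(N^{-3/2}).$$

Since $\frac76e^{-v}>1.11$, condition (6.1) makes this at least $c/N$ for $N\ge N_0$. Now apply Theorem 3. □

By sufficiency, the multinomial is equivalent to a sample from a density on $[0,1]$ that is constant on $m$ equal bins. Take $g=1$ on $[0,1/16)$ and $g=-1/15$ elsewhere. Then (6.1) holds, because

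$$\int g^2\int g^4\Big/\Big(\int g^3\Big)^2=\frac{211}{196}<1.1.$$

Suppose that $m_*\ge16$. Take $h=1$, $k=\lfloor m_*/16\rfloor$, and $k$ disjoint intervals of $16\lfloor m/(16k)\rfloor$ bins each. The densities (6.2) are constant on the bins, and $n/(2k)\le N\le n/k$.

In particular $N\ge8n^{1/3}$. So for $n\ge n_0(R,\beta)$ we have $N\ge N_0$, and all the resulting probability vectors lie in $\Theta_R$. Restricting the parameter set cannot increase $\Delta_{\rm nor}$. The theorem now follows from Lemma 6, since

$$\sqrt k/N\ge(m_*/32)^{3/2}/n,\qquad N^{-1/2}\le\sqrt{m_*/n}.$$

If $m_*<16$ or $n<n_0$, the asserted lower bound is nonpositive once $c$ is small enough. □

## 7. Normal experiments with known covariance.

Let $\Delta_{\rm sh}(\mathcal P)$ be the distance from $\mathcal P$ to the class of normal *shift* experiments, those whose covariance does not depend on the parameter. The square-root transformation gives $\Delta_{\rm sh}(\mathcal P)\le C_Rm/\sqrt n$ [Carter (2002), Section 7; Ouimet (2021), Corollary 3.3]. No other choice of mean function extends the range $m=o(\sqrt n)$.

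**THEOREM 4.** *Let $R>1$, $\beta>1$ and $m_\circ=\min(m,\sqrt n)$. Then*

$$\Delta_{\rm sh}(\mathcal P)\ge c(R,\beta)\Big(\frac{m_\circ}{\sqrt n}\Big)^\beta-C\sqrt{\frac{m_\circ}n}.$$

PROOF. The reductions of Section 4.1 preserve a common covariance. Repeat Sections 4 and 5 with $\mathcal V$ the space of affine functions and with $F_u(z)=\sin z$. The set $\log q_t+\mathcal V$ is again independent of $t$.

The $S_j$ are now centered normal variables, so $\Gamma=0$ and $\nu F(S)=0$. This replaces Lemma 3. The last assertion of Lemma 4 allows (4.6) to be used as before. Hence the conclusion of Theorem 3 holds for $\Delta_{\rm sh}$ under the hypothesis $P_u\sin(\tau\dot\ell_u)\le-d_0$.

By (6.3), the Poisson family of Lemma 6 satisfies this hypothesis with $d_0=c/\sqrt N$. Therefore, for $N\ge N_0$,

$$\Delta_{\rm sh}(\mathcal B)\ge c\min\{1,h\sqrt{k/N}\}^\beta-h/\sqrt N-4/n. \tag{7.1}$$

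Finish as in Section 6, with $m_\circ$ in place of $m_*$. □

## 8. Applying the lower bounds to density estimation.

Let $\bar{\mathcal P}_n$ observe $n$ independent draws from a density $f$ on $[0,1]^d$ with $f\ge1/2$ and Hölder norm $\|f-1\|_{C^\alpha}\le M_0$, where $\alpha,M_0>0$.

For $d=1$, Nussbaum (1996) proved equivalence to a white noise model when $\alpha>1/2$. Brown and Zhang (1998) showed that this model fails at $\alpha=1/2$. For $1/2<\alpha\le1$, Ray and Schmidt-Hieber (2018) showed that the distance to this model has order $n^{-(2\alpha-1)/(4\alpha+2)}$. These results leave open whether a different normal model could do better.

**THEOREM 5.** (a) *If $\alpha\le d/2$, then $\liminf_n\Delta_{\rm nor}(\bar{\mathcal P}_n)>0$.*

(b) *If $\alpha>d/2$, then $\Delta_{\rm sh}(\bar{\mathcal P}_n)\ge n^{-(2\alpha-d)/(4\alpha+2d)-o(1)}$.*

Thus on the unit interval, density estimation has a normal approximation of any kind exactly when $\alpha>1/2$. For $1/2<\alpha\le1$, Nussbaum's model attains the best exponent among all shift experiments.

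PROOF. There is a smooth $g$, compactly supported in $(0,1)^d$, that satisfies (6.1). To construct it, approximate the step function of Section 6 in $L^4$, correct its mean, and rescale. Divide the cube into $k=l^d$ equal subcubes, so that $N=n/k$. The densities (6.2) satisfy

$$\|f_u-1\|_{C^\alpha}\le C_{g,\alpha}\,hN^{-1/2}k^{\alpha/d}.$$

For (a), fix $\beta=2$ and take $l=\lfloor(n/N_0)^{1/d}\rfloor$ and $h=c_0k^{-1/2}$. For small $c_0$, the experiment $\mathcal B$ is a subexperiment of $\bar{\mathcal P}_n$. In Lemma 6 the first term has a positive limit, and the others tend to zero.

For (b), take $l=\lfloor n^{1/(2\alpha+d)}\rfloor$ and $h=c_0$. Again $\mathcal B$ is a subexperiment, and

$$\sqrt{k/N}=k/\sqrt n\asymp n^{-(2\alpha-d)/(4\alpha+2d)}.$$

The subtracted terms in (7.1) are smaller than this by a power of $n$. Let $\beta$ decrease to 1. □

## APPENDIX

### A. Proof of Lemma 1.

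We may assume that $\lambda$ is large. Put $z=(x-\lambda)/\sqrt\lambda$, and consider first the range $|z|\le2\lambda^{1/5}$. Let $\varphi$ be the standard normal density. The density of $T^{-1}(Y)$ is $g(x)=\lambda^{-1/2}(x/\lambda)^{-1/3}\varphi(w)$, where

$$w=\tfrac32\lambda^{-1/6}\big(x^{2/3}-\lambda^{2/3}+\tfrac19\lambda^{-1/3}\big)=z-\frac{z^2-1}{6\sqrt\lambda}+O(|z|^3/\lambda).$$

Consequently

$$\log g(x)=\log\frac{\varphi(z)}{\sqrt\lambda}+\frac{z^3-3z}{6\sqrt\lambda}+O\Big(\frac{1+z^4}\lambda\Big). \tag{A.1}$$

At integers $x$, Stirling's formula gives for the Poisson probabilities

$$\log p(x)=-\tfrac12\log(2\pi x)-x\log(x/\lambda)+x-\lambda+O(1/\lambda).$$

Expanding this gives the right side of (A.1) again. Hence $p(x)/g(x)=1+O((1+z^4)/\lambda)$.

Direct differentiation shows that $(\log g)'=O((1+|z|)/\sqrt\lambda)$ and $(\log g)''=O(1/\lambda)$. So for $|e|\le1$,

$$g(x+e)=g(x)\big[1+e(\log g)'(x)+O((1+z^2)/\lambda)\big]. \tag{A.2}$$

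The density $\bar p(x)$ of $X+U+U'$ is a weighted average of $p$ at the two integers adjacent to $x$, and the weighted mean of those integers is $x$. The linear term in (A.2) cancels in this average. It also cancels in an integral over $[x-1/2,x+1/2]$. Thus, for $|z|\le\lambda^{1/5}$,

$$\frac{\bar p(x)}{g(x)}=1+O\Big(\frac{1+z^4}\lambda\Big),\qquad\frac1{p(x)}\int_{x-1/2}^{x+1/2}g=1+O\Big(\frac{1+z^4}\lambda\Big),$$

the second relation holding at integers.

The standardized Poisson has bounded moments, so this range contributes $O(\lambda^{-2})$ to each squared Hellinger distance. Its complement has probability $O(\lambda^{-2})$ under all the laws involved, by Markov's inequality for the tenth moments of the standardized $X$ and $Y$. □

### B. Proof of Lemma 4.

Write all variables as functions of a standard normal vector $Z$. The transform $\hat g(z)=\mathbb Eg(Z+z)$ is injective on $L^2$, and for fixed $z$ it is continuous in $g$. The Wick product $\diamond$ of polynomials corresponds to the product of their transforms [Janson (1997)]. For centered quadratics, $S^2-S\diamond S$ is a quadratic, and it is constant if $S$ is linear.

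Let $\mathcal W$ be the Hilbert space of centered complex quadratics, the orthogonal sum of the first two chaoses. Wick multiplication defines a linear map $\mathcal W^{\otimes l}\to L^r$, and

$$\text{the norm of this map is at most }(3r)^l\,l!. \tag{B.1}$$

Indeed, $\mathcal W^{\otimes l}$ is an orthogonal sum of $2^l$ tensor spaces of order at most $2l$. On each of them the map is a multiple Wiener integral, whose $L^2$ norm is at most $\sqrt{(2l)!}\le2^ll!$. Summing the components costs a factor $2^{l/2}$, and (1.3) costs a factor $r^l$.

For vectors $v_j$ in any Hilbert space, the hypothesis on the $S_j$ gives

$$\Big\|\sum S_j\otimes v_j\Big\|\le b\Big(\sum\|v_j\|^2\Big)^{1/2}, \tag{B.2}$$

as one sees by expanding the $v_j$ in an orthonormal basis. Taking $v_j=w_jS_j$ and applying (B.1) with $l=2$ proves the first assertion.

For the second assertion, let $S$ have transform $c^\top z+z^\top Az/2$, with $A$ symmetric. Gaussian integration shows that $e^{\mathrm iS}$ has transform

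$$(\mathbb Ee^{\mathrm iS})\exp\Big(\mathrm ic^\top(I-\mathrm iA)^{-1}z+\tfrac{\mathrm i}2z^\top A(I-\mathrm iA)^{-1}z\Big).$$

Let $\tilde S\in\mathcal W$ be the element whose transform is this exponent, and put $R=\tilde S-\mathrm iS$. Diagonalizing $A$ gives $\|\tilde S\|_2\le\|S\|_2$ and $\|R\|_2=\gamma(S)\le\|S\|_2$. When $\|S\|_2\le b\le1/(6r)$, it follows from (B.1) that

$$e^{\mathrm iS}=(\mathbb Ee^{\mathrm iS})\sum_{l\ge0}\frac{\tilde S^{\diamond l}}{l!}\qquad\text{in }L^r.$$

Apply this expansion to each $S_j$, and let $T'$ collect the terms with $l=0$ and $l=1$. For $l\ge2$,

$$\tilde S_j^{\otimes l}=\mathrm iS_j\otimes\tilde S_j^{\otimes(l-1)}+R_j\otimes\mathrm iS_j\otimes\tilde S_j^{\otimes(l-2)}+R_j\otimes R_j\otimes\tilde S_j^{\otimes(l-2)}.$$

Multiply by $w_j\mathbb Ee^{\mathrm iS_j}$ and sum over $j$. Use (B.2) for the first two terms and the triangle inequality for the third. The resulting tensor has norm at most

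$$2b^l\sqrt k+b^{l-2}\sum_j|w_j|\gamma^2(S_j).$$

Now apply (B.1) and sum the geometric series, using $3rb\le1/2$. If $S_j$ is linear, then $\tilde S_j=\mathrm iS_j$, so $T'$ is affine. □

### C. Proof of Lemma 5.

Let $Q$ have density $q$, and let $\|\cdot\|$ be the $L^2(Q)$ norm. Put $b=a/\sqrt q$, so that $\|b-1\|\le\sqrt\varepsilon$. We must minimize

$$\Phi(S)=Q(e^{S/2}-b)^2,\qquad S\in\mathcal V.$$

By (1.3) and the exponential series, there is an absolute $r_0>0$ such that $\|S\|\le r_0$ implies $Qe^{8|S|}\le2$. For such $S$ we have $\|e^S-1\|+\|e^{S/2}-1\|\le C\|S\|$. Hölder's inequality and (1.3) then give

$$\Phi''(S)[T,T]=Q\big[T^2(e^S-\tfrac12be^{S/2})\big]=\big(\tfrac12+O(\|S\|+\|b-1\|)\big)\|T\|^2.$$

If $r_0$ and $\varepsilon$ are small, this is at least $\|T\|^2/4$ throughout the ball $\|S\|\le r_0$.

The Paley–Zygmund inequality and (1.3) give $Q\{|S|\ge\|S\|/2\}\ge1/144$. So for $\|S\|\ge r_0$,

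$$\|e^{S/2}-1\|\ge(1-e^{-r_0/4})/12,$$

and hence $\Phi(S)>\Phi(0)$ when $\varepsilon$ is small. There is therefore a unique global minimizer $S$, and it lies in the interior of the ball.

The equation $\Phi'(S)=0$ is the asserted moment identity for $f=\log q+S$. The argument so far uses only that $\|b-1\|$ is small, so it holds on an $L^2$ neighborhood of $a$. The implicit function theorem then gives continuous differentiability.

Finally, the lower bound on $\Phi''$, together with (4.8) and (1.3), gives

$$\tfrac14\|S\|^2\le-\Phi'(0)[S]=Q[S(b-1)]\le r\|S\|\,\varepsilon^{1-1/r}.$$

Hence $\int|e^f-q|=Q|e^S-1|\le C_r\varepsilon^{1-1/r}$. □
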